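# FIXED FAMILIES OF TWO-VARIABLE PIECEWISE LINEAR CONSTRAINTS OVER THE RATIONALS CAPTURE EVERY PROBLEM IN NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Aspvall and Shiloach proved that systems of linear inequalities with two variables each can be solved over the rationals in polynomial time. We determine what can happen when each constraint still has two variables but may be a Boolean combination of inequalities. For every problem in NP there is a fixed finite set of such constraints whose satisfiability problem, over the rationals or the reals, is polynomial time Turing equivalent to it. The same holds over the integers with three variables per constraint and with congruences allowed. Hence, unless P = NP, constraint satisfaction over linear arithmetic has no dichotomy into polynomial and NP-complete problems, and its polynomial cases cannot be recognized by an algorithm. Under the same assumption we obtain two further NP-intermediate problems over the integers: one with two variables per constraint (again with congruences), and one whose constraints are all copies of a single convex polyhedron.

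**Keywords:** linear inequalities, constraint satisfaction, Presburger arithmetic, semilinear relation, dichotomy, NP-intermediate, loop.

## 1 INTRODUCTION

This paper shows that the boundary between easy and hard families of linear constraints is as complicated as NP itself. The first section states the problem, the earlier work and the results. The second explains the constructions, and the third fixes the conventions about inputs and reductions.

### 1.1 Linear Constraints

Let $D$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. A *linear relation* is a subset of $D^k$ defined by a Boolean combination of linear inequalities with integer coefficients. Over $\mathbb Z$ we also allow congruences with fixed moduli. By quantifier elimination these are exactly the first-order definable relations of $(D;+,<,1)$.

Let $\Gamma$ be a finite set of linear relations. A *$\Gamma$-system* is a conjunction of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$, and $\mathrm{CSP}(\Gamma)$ is the problem of deciding whether a given $\Gamma$-system has a solution in $D$. It lies in NP, since one can guess the truth values of the atoms and be left with a linear or integer program.

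Our starting point is the following theorem, which builds on Shostak's loop residues [S].

**Theorem 1** [AS]. *Satisfiability over $\mathbb Q$ of a system of inequalities $ax+by\le c$ can be decided in polynomial time.*

Thus convex polygons in the plane give only easy problems over $\mathbb Q$. Disjunctions can make the problem NP-complete, and so can integrality [La]. One would like to know which sets $\Gamma$ are easy and which are hard.

Over a finite domain every constraint satisfaction problem is in P or NP-complete [Bu, Z]. Finding a corresponding classification for linear arithmetic is the program surveyed by Bodirsky and Mamino [BM]. Dichotomies are known in several cases:

* linear relations over $\mathbb Q$ or $\mathbb R$, when $\Gamma$ contains $x+y=z$ (Jonsson and Thapper [JT], following [BJO]);
* relations definable in $(\mathbb Z;<)$ [BMM];
* relations definable in $(\mathbb Z;+,1)$, when $\Gamma$ contains $x+y=z$ [BMMM].

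As a further step towards the classification for $(\mathbb Z;+,<,1)$, de Vlas [V] gave a polynomial algorithm for integer inequalities $c^ix-c^jy\le b$ with fixed $c$.

In the other direction, Bodirsky and Grohe [BG] encode arbitrary problems in specially built infinite structures, and arithmetic with multiplication is also known to have no dichotomy [B]. Jonsson, Lagerkvist and Nordh [JLN] obtain intermediate problems from infinite sets of relations. To our knowledge the case of finitely many linear relations was open. We prove the following.

1. Every problem in NP is polynomial time Turing equivalent to $\mathrm{CSP}(\Gamma)$ for a finite set $\Gamma$ of linear relations over $\mathbb Q$, or over $\mathbb R$, with at most **two** variables each (Theorem 3).
2. The same holds over $\mathbb Z$ with at most three variables per relation (Theorem 4).
3. If $\mathrm P\ne\mathrm{NP}$, then over $\mathbb Z$ there is an intermediate problem with at most two variables per relation (Theorem 5). There is another in which $\Gamma$ is a single convex polyhedron (Theorem 6).

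Here *intermediate* means in NP, not in P, and not NP-hard under polynomial time Turing reductions.

### 1.2 Outline of the Constructions

It is easy to write the computation of a machine as a linear system. The difficulty is the reverse reduction, because a system may connect its variables in any way. If a configuration were spread over two variables, a system could combine halves of different configurations, and could then express problems harder than the one we began with.

We therefore store a whole tape in one rational number, a familiar device in dynamical systems [Mo]. A step of the machine is then an affine map. A linear relation cannot read the digits next to the radix point of an unbounded number, so a second variable supplies the integer part. That variable is built digit by digit by constraints of its own.

A system can also misuse these auxiliary variables. We design the machine so that identifying any two variables is either harmless or visibly contradictory. Chapter 2 provides the general tools and chapter 3 the machine.

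Chapter 4 uses a different mechanism. Over the integers a single loop of two-variable inequalities is already NP-hard, although it is easy when the variables have a small range. We let the permitted range be the state of a counter machine, encoded as in Conway [C]. The machine is programmed by delayed diagonalization in the manner of Ladner [L] and Schöning [Sc]. Applying this diagonalization to a numerical parameter is an idea of [JLN].

### 1.3 Representation and Complexity Measure

The set $\Gamma$ is fixed, and a system is given as a list of relation names and variables. In particular it contains no numbers. Time is measured on a Turing machine.

For a language $L\subseteq\{0,1\}^*$, let $L^\wedge$ be the set of finite lists all of whose members lie in $L$. The problems $L$ and $L^\wedge$ are polynomial time Turing equivalent. Disjoint union of systems reduces $\mathrm{CSP}(\Gamma)^\wedge$ to $\mathrm{CSP}(\Gamma)$. So a many-one equivalence between $\mathrm{CSP}(\Gamma)$ and $L^\wedge$, which is what we prove, is the most one can ask for in general.

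**Theorem 2** [L]. *If $\mathrm P\ne\mathrm{NP}$, there is an intermediate language.*

## 2 GROUNDED SYSTEMS

We first show how to make a constraint ineffective unless its variables are derived, step by step, from constants. We then give a condition under which the remaining constraints can be analysed without being solved.

### 2.1 Switching Constraints On

Call a number *idle* if it lies in the open interval $(-1,1)$. A *rule* is a linear relation $R(u_1,\dots,u_s;v)$, with $0\le s\le2$, that holds for no tuple containing an idle number. The $u_i$ are its *inputs* and $v$ is its *output*. A system of rules is *grounded* if its variables can be ordered so that each is the output of a constraint whose inputs come earlier.

We say that $\Gamma$ *implements* a finite set $\mathcal R$ of rules if both of the following can be done in polynomial time.

* Any grounded $\mathcal R$-system is turned into an equisatisfiable $\Gamma$-system.
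* Any $\Gamma$-system is either recognized as unsatisfiable or turned into an equisatisfiable grounded $\mathcal R$-system.

**Lemma 1.** *Every finite set of rules is implemented by a finite set of linear relations with the same arities.*

*Proof.* Replace each rule $R$ by the relation "some input is idle, or $R$ holds". In a system of these relations, call a variable *active* if it is the output of a constraint all of whose inputs are active, taking the least such set.

By induction, no active variable is idle in a solution. Hence every solution satisfies the constraints whose inputs are all active, read as rules, and these form a grounded system. Conversely, extend a solution of that grounded system by giving the inactive variables the value $0$. Every other constraint then has an idle input.

If the original system was grounded, all its variables are active. This gives the first requirement as well. □

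Two idle values let us split a rule with two inputs into separate constraints.

**Lemma 2.** *Let $D$ be $\mathbb Q$ or $\mathbb R$. Suppose the rules of $\mathcal R$ with two inputs are*
$$A_c(u;v)\ \wedge\ H(u';v),$$
*where $c$ ranges over a finite set and $A_c$ and $H$ are one-input rules with positive outputs. Suppose all other rules of $\mathcal R$ have negative outputs. Then $\mathcal R$ is implemented by relations with at most two variables.*

*Proof.* Treat the other rules as in Lemma 1, and add the relations
$$\hat A_c(u,v):\quad u\text{ is idle, or }v=0,\text{ or }A_c(u;v),$$
$$\hat H(u,v):\quad u\text{ is idle, or }v=\tfrac12,\text{ or }H(u;v).$$
Define active variables as before, except that these relations activate $v$ only when $v$ is the output of both an $\hat A$-constraint and an $\hat H$-constraint with active inputs. Since $v$ cannot equal both $0$ and $\frac12$, active variables are again never idle in a solution.

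Give an inactive variable the value $\frac12$ if it is the output of an $\hat H$-constraint with active input, and $0$ otherwise. This satisfies every constraint that contains an inactive variable, so those constraints may be deleted. The remaining ones must hold as rules.

If some variable is now required to be both a positive and a negative output, the system is unsatisfiable. Otherwise every output of an $A$- or $H$-constraint is the output of constraints of both kinds. Forming all pairs with a common output gives an equivalent grounded $\mathcal R$-system.

Conversely, splitting the two-input constraints of a grounded system gives a system in which all variables are active. □

### 2.2 Pushing Labels through a System

A *labelling* of $\mathcal R$ consists of a set of strings $\lambda$, called labels, pairwise disjoint sets of numbers $V(\lambda)$, and a partial function $\bar R$ on tuples of labels for each rule $R$. The function $\bar R$ must be computable in polynomial time, and its value may be longer than its longest argument by at most a constant. We also require two conditions.

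**(L1)** If $u_i\in V(\lambda_i)$ for all $i$ and $R(u_1,\dots,u_s;v)$ holds, then $\lambda=\bar R(\lambda_1,\dots,\lambda_s)$ is defined and $v\in V(\lambda)$.

**(L2)** One can choose $\sigma(\lambda)\in V(\lambda)$ in every nonempty $V(\lambda)$ so that $R(\sigma(\lambda_1),\dots,\sigma(\lambda_s);\sigma(\lambda))$ holds whenever $\lambda=\bar R(\lambda_1,\dots,\lambda_s)$ and all these sets are nonempty.

The choice $\sigma$ need not be efficiently computable.

**Algorithm 1** (*The Labeller*). The input is a grounded system. The algorithm either rejects it or labels all its variables.

**Step 1.** [Push labels.] Take the variables in a grounded order. Label each by applying $\bar R$ to the input labels of a constraint that grounds it. Reject if the value is undefined.

**Step 2.** [Compare.] For every constraint, check that $\bar R$ maps the labels of its inputs to the label of its output. Reject if a check fails. □

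**Lemma 3.** *Algorithm 1 runs in polynomial time. The system is satisfiable if and only if it is not rejected and $V(\lambda)\neq\emptyset$ for every label $\lambda$ assigned.*

*Proof.* The labels have linear length, which gives the time bound. Suppose there is a solution. By (L1) and induction, Step 1 succeeds and each variable takes a value in the set of its label. By (L1) and disjointness, Step 2 succeeds. Conversely, if both steps succeed and all the sets are nonempty, then $\sigma$ gives a solution by (L2). □

## 3 ENCODING A PROBLEM IN NP

Fix a language $L\in\mathrm{NP}$ other than $\{0,1\}^*$. We describe a machine for $L$ in the first section. We encode it over $\mathbb Q$ and $\mathbb R$ in the second, and over $\mathbb Z$ in the third.

### 3.1 The Sweeping Machine

Take a nondeterministic machine $N$ for $L$ with one work tape. It receives one bit of its input $w$ in each step, and an end symbol once $w$ is exhausted. We let accepting computations continue forever, while all others reject within a polynomial bound. We then add one deterministic *stalling* computation. It is available on every input, runs for longer than that bound but still for polynomially many steps, and rejects.

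We simulate $N$ by a machine $M$ with a two-way infinite tape. Its letters are the blank, the *public* letters $0,1,\bar0,\bar1,\#,\circ$, and finitely many *work* letters. Each step is triggered by a *command* $0$, $1$ or $s$, and moves the head by one cell.

* $M$ starts on an empty tape in its input state. There a command $0$ or $1$ writes that bit and moves right, while $s$ writes $\#$ and begins a return. In all other states only $s$ applies.
* In a *return*, the head moves left, changing nothing, until it meets a blank. It writes $\circ$ there and begins a pass.
* In a *pass*, the head moves right. It puts a bar on the first unbarred bit, if there is one, and remembers that bit. Beyond $\#$ it rewrites the work letters and fills two blanks with work letters, thereby performing one step of $N$. On filling the second blank it begins a return, unless $N$ has just rejected, in which case $M$ is stuck at this point.

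A finite control can perform a step of $N$ in one pass by writing the result one cell further right. The two new cells leave room for this shift and for the growth of the tape of $N$. The only choices made by $M$ are those of $N$.

*Row $i$* of a run is the word on the tape at the end of pass $i$, and row $0$ is $w\#$. Thus row $i$ consists of $i$ letters $\circ$, a partly barred copy of $w$, the letter $\#$, and work letters. The *shadow* of a word is obtained by replacing every work letter by $*$.

A *history* is a string of commands $ws^t$ with $w\in\{0,1\}^*$ and $t\ge0$. No other string of commands can be executed. Let $W(h)$ be the set of configurations that $M$ can reach by the history $h$. We need three properties.

**(M1)** All configurations in $W(h)$ have the same head position and the same shadow. These can be computed from $h$ in polynomial time, by ignoring the possibility of getting stuck. Different histories have disjoint sets $W(h)$.

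The last claim holds because a configuration shows $w$, the number of passes begun, the position of the head, and whether $M$ is reading input, returning or passing.

**(M2)** During pass $i$ and the return that follows it, the word to the left of the head is a prefix of row $i$.

**(M3)** Let $T(w)$ be the number of commands $s$ in the stalling run on $w$. It is polynomially bounded and computable in polynomial time. If $w\in L$, there is an infinite run on $w$. If $w\notin L$, the stalling run is a longest one.

In particular,
$$W(ws^t)\ne\emptyset\iff t\le T(w)\ \text{ or }\ w\in L. \tag{1}$$
For every $w$ we fix a longest run, infinite if $w\in L$, and call it the *chosen run*.

### 3.2 Two Variables over the Rationals

A *symbol* is a letter, or a pair of a state and a letter, which marks the head. Let there be $J$ symbols. Identify them with the numbers in
$$E=\{2^j-1:0\le j<J\},$$
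the blank being $0$, and put $K=2^{J+1}$. By uniqueness of binary expansions, for elements of $E$,
$$e_1+e_2=e_3+e_4\quad\text{implies}\quad\{e_1,e_2\}=\{e_3,e_4\}. \tag{2}$$

Number the cells so that the head is at position $0$ and positions increase to the left. We identify a configuration with symbols $d_j$ with the rational number $\sum_jd_jK^j\ge1$.

A *move* of $M$ is a tuple $(\varepsilon,\alpha,\beta,\alpha',\beta')$ with $\varepsilon=\pm1$. It applies when the symbols at positions $0$ and $\varepsilon$ are $\alpha$ and $\beta$, and it replaces them by $\alpha'$ and $\beta'$. Since the head passes from position $0$ to position $\varepsilon$, we have $\alpha\ne\alpha'$ and $\beta\ne\beta'$. The move takes the configuration $y$ to
$$z=K^{-\varepsilon}\bigl(y+(\alpha'-\alpha)+(\beta'-\beta)K^{\varepsilon}\bigr). \tag{3}$$

For a command $c$, let $A_c(y;z)$ say that $y,z\ge1$ and that (3) holds for some move belonging to $c$. This relation does not check that the move applies to $y$.

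The check is made through an auxiliary quantity $p\ge0$. It is stored in a variable as $-1-p$, so that it is negative and not idle, but we write all formulas in terms of $p$. Let $H(p;z)$ say that $p\geq 0$, $z\ge1$, and for some $e_1,e_0,e_{-1}\in E$
$$0\le z-K^2p-(e_1K+e_0+e_{-1}K^{-1})<K^{-1}. \tag{4}$$
When $p$ is an integer, (4) says that $p=\lfloor z/K^2\rfloor$ and that the base $K$ digits of $z$ at positions $1,0,-1$ lie in $E$.

**Lemma 4.** *Let $y$ be a configuration and $p$ a nonnegative integer. Then $A_c(y;z)\wedge H(p;z)$ holds if and only if $z$ is a successor of $y$ under the command $c$ and $p=\lfloor z/K^2\rfloor$.*

*Proof.* The "if" part is clear. For the converse, take a move satisfying (3) and put $y'=K^\varepsilon z$. By (4), the digits of $y'$ at positions $0$ and $\varepsilon$ lie in $E$.

Consider the lower of these two positions. Let $d$ and $e$ be the digits of $y$ and $y'$ there, and let the move replace $\gamma$ by $\gamma'$ there. Nothing is changed at lower positions, so $e+\gamma\equiv d+\gamma'\pmod K$. Both sides lie in $[0,K)$, so they are equal and there is no carry. By (2) and $\gamma\neq\gamma'$ we get $d=\gamma$.

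As there is no carry, the same argument works at the higher position. So the move applies to $y$, and $z$ is its result. □

Let $\mathcal R$ consist of the following rules.

1. The rule without inputs $p=0$.
2. For each public letter $a$, and for $a=*$, the rule with input $p\ge0$ and output $p'$ which says that $p'=Kp+e$ for some letter $e$ with shadow $a$.
3. The rules $A_c\wedge H$ for $c\in\{0,1,s,\mathrm{init}\}$. Here $A_{\mathrm{init}}(p;z)$ says that $p=0$ and $z$ is the initial configuration.

These rules satisfy the hypothesis of Lemma 2.

**Lemma 5.** *The set $\mathcal R$ has a labelling whose labels are the histories $h$, with $V(h)=W(h)$, and the words $\lambda$ over the public letters and $*$, with $V(\lambda)\ne\emptyset$.*

*Proof.* We regard the two kinds of label as distinct. Let $V(\lambda)$ contain the stored forms of those integers $p$ whose base $K$ word has shadow $\lambda$. The empty word corresponds to $p=0$. All sets $V$ are pairwise disjoint, by sign and by (M1).

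For a history $h$, let $\lambda(h)$ be the shadow of the word occupying the positions $j\ge2$. By (M1) it is determined by $h$. The functions on labels are as follows, and are undefined in all other cases.

* Rule 1 gives the empty word.
* Rule 2 maps $\lambda$ to $\lambda a$.
* For a command $c$, rule 3 maps $(h,\lambda(hc))$ to $hc$, provided $hc$ is a history.
* For $c=\mathrm{init}$, rule 3 maps two empty words to the empty history.

Condition (L1) follows from Lemma 4.

For (L2), let $\sigma(ws^t)$ be the configuration of the chosen run on $w$ after $t$ commands $s$. To define $\sigma(\lambda)$ we must replace each $*$ of $\lambda$ by a work letter. Suppose $\lambda$ begins with $\circ^i\,w'\,\#$, where $w'$ is a partly barred copy of a word $w$. Then a $*$ in the $j$th place of $\lambda$ is replaced by the $j$th letter of row $i$ of the chosen run on $w$, provided that letter exists and is a work letter. Every other $*$ is replaced by one fixed work letter.

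The replacement at each place depends only on the part of $\lambda$ before it. Hence $\sigma$ respects rule 2.

It remains to check rule 3. The configuration $\sigma(hc)$ is a successor of $\sigma(h)$. Let $u$ be its word at the positions $j\ge2$. If $u$ has no work letters, it equals its own shadow. Otherwise, by (M2), $u$ is a prefix of some row $i$ of the chosen run, and it contains the initial segment $\circ^i\,w'\,\#$ of that row. In both cases $u$ is the word chosen for $\lambda(hc)$. Lemma 4 now shows that rule 3 holds. □

**Theorem 3.** *Let $D$ be $\mathbb Q$ or $\mathbb R$. For every $L\in\mathrm{NP}$ other than $\{0,1\}^*$ there is a finite set $\Gamma$ of linear relations, each with at most two variables, such that $\mathrm{CSP}(\Gamma)$ and $L^\wedge$ are polynomial time many-one equivalent.*

*Proof.* Let $\Gamma$ implement $\mathcal R$ as in Lemma 2. Given a $\Gamma$-system, pass to a grounded system and run Algorithm 1. If the system is found unsatisfiable on the way, output a fixed non-member of $L$. Otherwise list all $w$ for which some label $ws^t$ has $t>T(w)$. By Lemma 3 and (1), the system is satisfiable if and only if all listed words lie in $L$.

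Conversely, let $w$ be given. Introduce a variable for each prefix $h$ of the history $ws^{T(w)+1}$, and a chain of rules 1 and 2 spelling out $\lambda(h)$. Join these variables by rule 3. The resulting grounded system has polynomial size and is not rejected by Algorithm 1. By Lemma 3 and (1), it is satisfiable if and only if $w\in L$. For a list of words, take the disjoint union. □

### 3.3 Three Variables over the Integers

Over $\mathbb Z$ there is no fractional part, so we bend the tape into a circle.

**Theorem 4.** *Theorem 3 also holds for $D=\mathbb Z$, with at most three variables per relation.*

*Proof.* Give all symbols and a separator $\diamond$ distinct nonzero digits in some base $K$. Consider only the cells visited so far. Write a configuration as the head symbol, then the cells to its right, then $\diamond$, then the cells to its left, each group read from left to right. Identify this word with a positive integer $x$. Its length $\ell\ge2$ is determined by the history.

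With $\beta\ne\diamond$, the moves to the right and to the left take the forms
$$\alpha\beta u\to\beta'u\alpha',\qquad \alpha\diamond u\to\beta'\diamond u\alpha',\qquad \alpha u\beta\to\beta'\alpha'u,\qquad \alpha u\diamond\to\beta'\alpha'u\diamond .$$
The second and fourth forms visit a new cell.

Let $m=K^{\ell-2}$. The first two digits of $x$ are found by comparing $x$ with fixed multiples of $m$, and the last digit by a congruence. In each case the new value $x'$ is a fixed affine function of $x$ and $m$. For example, the first form gives
$$x'=K\bigl(x-(\alpha K+\beta)m\bigr)+\beta'Km+\alpha'.$$
So for each command there is a rule with inputs $-m$ and $x$ and output $x'\geq 1$ which requires $Km\le x<K^2m$ and performs one of the applicable moves. Add the rules $v=-1$, and $v=Ku$ for $u\le-1$, and a rule without inputs for the initial configuration.

As labels take the histories, with $V(h)=W(h)$, and the exponents $j$ in unary, with $V(j)=\{-K^j\}$. The rule for a command $c$ maps $(j,h)$ to $hc$ if $hc$ is a history and $j+2$ is the length belonging to $h$. The other rules act on labels in the obvious way.

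Condition (L1) holds because $Km\le x<K^2m$ singles out the correct power of $K$. Condition (L2) holds with the chosen runs. The two reductions are now those of Theorem 3, with Lemma 1 in place of Lemma 2 and with powers of $K$ in place of shadows. □

**Corollary.** *Assume $\mathrm P\ne\mathrm{NP}$. Over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$ there is a finite set $\Gamma$ of linear relations with $\mathrm{CSP}(\Gamma)$ intermediate. Moreover, no algorithm decides from the defining formulas of $\Gamma$ whether $\mathrm{CSP}(\Gamma)\in\mathrm P$. Over $\mathbb Q$ and $\mathbb R$ both statements hold for relations with at most two variables.*

*Proof.* The first statement follows from Theorems 2, 3 and 4. For the second, note that $\Gamma$ is computed from $N$. Given a Turing machine, let $L$ consist of the satisfiable Boolean formulas $\varphi$ such that the machine halts within $|\varphi|$ steps. Then $L$ is NP-complete if the machine halts, and empty otherwise. □

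## 4 INTERMEDIATE PROBLEMS OVER THE INTEGERS

The relations of Theorem 4 have three variables and are not convex. In this chapter we remove each of these features separately, at the price of obtaining only intermediate problems. The first two sections prepare a hard loop and a slow clock, and the last two combine them.

### 4.1 Behaviour of Loops under Rounding

Over $\mathbb Q$, a loop of inequalities whose slopes multiply to $1$ is decided by the sign of one constant [S, AS]. Over $\mathbb Z$ the rounding errors along such a loop can evaluate a formula. Let $\mathcal F$ consist of the eight nondecreasing maps that send $z$ to
$$2z,\quad 2z+1,\quad 3z,\quad\Bigl\lfloor\frac z2\Bigr\rfloor,\quad\Bigl\lfloor\frac{z-1}2\Bigr\rfloor,\quad\Bigl\lfloor\frac{3z}2\Bigr\rfloor,\quad\Bigl\lfloor\frac{2z+1}3\Bigr\rfloor,\quad\Bigl\lfloor\frac{z+3}3\Bigr\rfloor .$$
Each has the form $f(z)=\lfloor(az+c)/b\rfloor$ with $a,b>0$. For integers $y$ and $y'$,
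$$y'\ge f(y)\iff ay-by'\le b-1-c. \tag{5}$$
The next proof reads truth values from parities along an orbit, as Terras [T] did for the $3x+1$ map.

**Lemma 6.** *From a formula $\varphi$ in conjunctive normal form with $n\ge1$ variables one can compute in polynomial time a composition $F$ of maps from $\mathcal F$ with the following properties. If $\varphi$ is unsatisfiable, then $F(y)>y$ for all $y\in\mathbb Z$. If $\varphi$ is satisfiable, then $F(y)=y$ for some $y$ for which $y$ and all intermediate values lie in $[1,16^n]$.*

*Proof.* We may assume that no clause contains a variable twice. Let $\theta(z)=\lfloor3z/2\rfloor$, which is strictly increasing on $\mathbb Z$. For an integer $y$ put $y_1=3y$ and $y_{i+1}=\theta(y_i)$. We say that $y$ makes variable $i$ true if $y_i$ is odd.

Adding $2^{i-1}$ to $y$ adds $3^j2^{i-j}$ to $y_j$ for $j\le i$. This flips variable $i$ and preserves the earlier ones. Hence every assignment arises from some $y\in[2,2^n+1]$.

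Fix a clause. Let $h_i$ round down to an even integer if variable $i$ occurs positively in it, and to an odd integer if it occurs negatively. Otherwise let $h_i$ be the identity. Each rounding is a composition of two maps from $\mathcal F$. Put $z_1=3y$ and $z_{i+1}=\theta(h_i(z_i))$.

The sequences $z_i$ and $y_i$ agree up to the first true literal, and afterwards $z_i<y_i$. So $z_{n+1}=y_{n+1}$ if and only if the clause is false. Let $y'_i$ be the sequence belonging to $y-1$. Since $h_i(z)\ge z-1$ and $\theta(u+2)=\theta(u)+3$, induction gives
$$y'_i+3\le z_i\le y_i .$$

The map $\lfloor(2z+1)/3\rfloor$ sends $z$ to the largest $u$ with $\theta(u)\le z$. Apply it $n$ times to $z_{n+1}$, and then apply $\lfloor(z+3)/3\rfloor$. The result is
$$1+\max\{u:\theta^n(3u)\le z_{n+1}\}.$$
This equals $y+1$ if the clause is false and $y$ if it is true.

Let $F$ be the composition of these maps over all clauses. Then $F(y)\ge y$, with equality exactly when $y$ satisfies $\varphi$. For a satisfying $y\in[2,2^n+1]$, all intermediate values are positive and at most $y_{n+1}\le\frac92\cdot3^n\le16^n$. □

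### 4.2 A Slow Clock

Call an inequality $\sum a_iy_i\le c$ *Horn* if at most one $a_i$ is negative. Consider pairs $(S,B)$, where $B\geq0$ is an integer and $S$ is a system of Horn inequalities in ordered integer variables. Each variable $v$ is declared to satisfy either $0\le v\le B$, or $v=f(u)$ for an earlier variable $u$ and some $f\in\mathcal F$. An equation $v=f(u)$ is itself a pair of Horn inequalities. Let $\mathcal H$ be the set of satisfiable pairs.

Membership in $\mathcal H$ is decidable in time polynomial in $|S|$ and the value of $B$, by the usual propagation (compare [JC]). The declarations leave each variable at most $B+1$ candidate values. Start with the least candidates. While some inequality is violated, move its variable with negative coefficient to the next candidate, and fail if this is impossible. The current point never exceeds a solution in any coordinate, so the answer is correct.

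A *clock* has a modulus $q$ divisible by $6$ and a set of *legal* residues $r\in\{1,\dots,q\}$, all divisible by $6$. Some legal residues are called *open*, and a positive integer is open if its residue is. Each legal residue has a rational multiplier $\rho_r\ge16$. We require that
$$G(x)=\rho_rx\qquad(x>0,\ x\equiv r\bmod q)$$
is always an integer divisible by $6$. Finally, there is a starting value $x_0$ for which all iterates $x_k=G^k(x_0)$ are defined. Note that $x_k\ge16^k$ and that $x_k$ has $O(k+1)$ bits.

**Lemma 7.** *For every computable function $g$ there are a clock, a constant $C$, and times $0=r_0<r_1<\cdots$ with $r_{j+1}\ge g(r_j)$, such that the following hold.*

*(a) If $j$ is even and $r_j\le k<r_{j+1}$, then $x_k$ is open.*

*(b) If $j$ is odd, $y$ is open, and $G^i(y)=x_k$ for some $i\ge0$ and $k<r_{j+1}$, then $y\le C^{r_j}$.*

*Proof.* We may assume that $g$ is nondecreasing and $g(r)>r$. Counter machines compute all computable functions [Mi]. Build a deterministic one whose states form two halves, numbered $0$ and $1$. It starts in half $0$ with empty counters.

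Every step taken from half $e$ also raises a timer $\tau_e$ by one. Half $e$ empties $\tau_{1-e}$ into a work counter, obtaining a number $\ell$. It computes $g(2\ell)$ by unit steps, clears the work counters, and hands over to the other half. The step that hands over is defined only when $\tau_{1-e}=0$, and leaves that timer unchanged.

Let the successive stays in the two halves occupy the times $r_j\le k<r_{j+1}$. Put $\ell_j=r_{j+1}-r_j$ and $\ell_{-1}=0$. Then $\ell_j\ge g(2\ell_{j-1})$. If $r_j\le2\ell_{j-1}$, it follows that $\ell_j\ge g(r_j)>r_j$, and so $r_{j+1}\le2\ell_j$. By induction, $r_{j+1}\ge g(r_j)$ for all $j$.

Add one more counter. Every step raises it by a positive amount, chosen so that the sum of all counters always grows by the same constant $d$.

Assign distinct primes greater than $3$ to the states and the counters. Encode a configuration as $6$ times the prime of its state times $\prod p_i^{c_i}$, where $p_i$ and $c_i$ are the prime and the contents of counter $i$. Let $q$ be $6$ times the product of all these primes.

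The residue modulo $q$ reveals the state and which counters are zero, and so determines the rational factor by which a step multiplies the code. The legal residues are those divisible by $6$ and by exactly one state prime for which a step is defined. The open ones are those of half $0$. Taking the prime of the extra counter large makes every factor at least $16$. This defines the clock, and (a) holds.

For (b), note that $G$ changes only the exponents of the chosen primes, and preserves the total exponent of the state primes. So $y$ encodes a configuration. Its counters sum to $d(k-i)$, whence $y\le C^{k-i+1}$ for a suitable constant $C$. It suffices to show that $k-i<r_j$.

Otherwise $x_k$ is in half $1$ with $\tau_1=k-r_j\ge i$. Every predecessor of a configuration in half $1$ with $\tau_1>0$ is again in half $1$, with $\tau_1$ smaller by one. Going back $i$ steps shows that $y$ is not open, a contradiction. □

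**Lemma 8.** *If $\mathrm P\ne\mathrm{NP}$, there is a clock such that every $\Lambda\in\mathrm{NP}$ with the following two properties is intermediate.*

*(i) A polynomial time map takes each formula $\varphi$ to a string $z$ such that, whenever $x_{|\varphi|}$ is open, $z\in\Lambda$ if and only if $\varphi$ is satisfiable.*

*(ii) A polynomial time many-one reduction takes each string $z$ to an instance $(S,B)$ of $\mathcal H$. Either $B=0$, or $B$ is open and $G^i(B)=x_k$ for some $i\geq0$ and $k\le|z|$.*

*Proof.* Let $N_1,N_2,\dots$ enumerate the polynomial time oracle machines, with $N_i$ stopped after $n^i+i$ steps. Let $\mathcal H_r$ consist of the pairs in $\mathcal H$ with $B\le2^{r^2}$. For fixed $r$ this set is in P. Hence $N_i$ with oracle $\mathcal H_r$ decides satisfiability wrongly on infinitely many formulas.

Search for such a formula $\varphi_{i,r}$ of length at least $r$ for each $i\le r$. Let $g(r)$ exceed all the numbers $|\varphi_{i,r}|^i+i$. Then $g$ is computable. Take the clock that Lemma 7 gives for $g$.

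Suppose $\Lambda\in\mathrm P$. By (i), some $N_i$ that ignores its oracle is correct on every $\varphi$ with $x_{|\varphi|}$ open. For even $j$ with $r_j\ge i$, the formula $\varphi_{i,r_j}$ has length in $[r_j,r_{j+1})$. This contradicts Lemma 7(a).

Suppose $\Lambda$ is NP-hard. Some $N_i$ with oracle $\mathcal H$ then decides satisfiability, by running the reduction to $\Lambda$ and translating each query $z$ by (ii). Take an odd $j$ with $r_j\ge\max(i,\log_2C)$. On input $\varphi_{i,r_j}$, every query has $|z|<r_{j+1}$. By Lemma 7(b), its translation has $B\le C^{r_j}\le2^{r_j^2}$. The oracles $\mathcal H$ and $\mathcal H_{r_j}$ therefore give the same computation, contradicting the choice of $\varphi_{i,r_j}$. □

### 4.3 Two Variables per Constraint

**Theorem 5.** *If $\mathrm P\ne\mathrm{NP}$, there is a finite set $\Gamma$ of linear relations over $\mathbb Z$, each with at most two variables, such that $\mathrm{CSP}(\Gamma)$ is intermediate.*

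*Proof.* Take the clock of Lemma 8. Let $\Gamma$ implement, as in Lemma 1, the following rules with input $u$ and output $v$.

* *Start* (no input): $v=-x_0$.
* *Tick:* $u<0$ and $v=-G(-u)$.
* *Seed:* $-u$ is open and $1\le v\le-u$.
* *Map*, for each $f\in\mathcal F$: $u,v\ge1$ and $v=f(u)$.

For (i), use a Start, $|\varphi|$ Ticks and a Seed with output $y$. Add a loop of Maps from $y$ to $y$ that spells the composition $F$ of Lemma 6. If $x_{|\varphi|}$ is open, this system is satisfiable exactly when $\varphi$ is, since $x_{|\varphi|}\ge16^n$.

For (ii), pass to a grounded system. Each variable receives a sign from the constraint that grounds it. Each negative variable is forced to equal some $-x_k$, where $k$ is at most the number of constraints. Compute these values. Check all signs, all Start and Tick constraints, and that the inputs of Seeds are open. If a check fails, output a fixed unsatisfiable pair with $B=0$. Otherwise what remains is an instance of $\mathcal H$, with $B$ the largest bound imposed by a Seed, or $0$ if there is none. □

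### 4.4 A Single Convex Polyhedron

Convex relations can use neither idle values nor congruences. We replace idleness by letting a clock value tend to infinity, and congruences by auxiliary variables that cannot be confused with any others.

Take the clock of Lemma 8 and a prime $p>2q$. For each legal residue $r$, choose positive integers $\beta_r$ and $\gamma_r$ with
$$\beta_r\equiv1\ (\mathrm{mod}\ 3),\quad\beta_r\equiv r\ (\mathrm{mod}\ p),\qquad\gamma_r\equiv1\ (\mathrm{mod}\ 2),\quad\gamma_r\equiv q+r\ (\mathrm{mod}\ p).$$
Let $C_r(x,u,v)$ be the ray
$$(x,u,v)=(r,\beta_r,\gamma_r)+t\,(q,3p,2p),\qquad t\ge0 .$$
Its direction is a primitive vector, so its integer points are those with integer $t$. Thus $x$ ranges over the positive integers congruent to $r$ modulo $q$.

Values of $u$ and $v$ are never divisible by $6$. Moreover, such a value determines $r$ and whether it is a $u$ or a $v$, by its residue modulo $p$. It therefore determines $x$.

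**Theorem 6.** *If $\mathrm P\ne\mathrm{NP}$, there is a convex rational polyhedron $\Pi$ such that deciding integer satisfiability of systems of constraints $(x_{1},\dots,x_{k})\in\Pi$ is intermediate.*

*Proof.* We first use the following finite list of polyhedra.

* *Start:* $x=x_0$.
* *Tick*, for each legal $r$: $C_r(x,u,v)$ and $x'=\rho_rx$.
* *Double*, for $e\in\{1,2\}$: $d\ge0$ and $d'\ge2d+e$.
* *Link*, for each open $r$ and each $f(z)=\lfloor(az+c)/b\rfloor$ in $\mathcal F$: $C_r(x,u,v)$, $\ 0\le y,y',d\le x$, and
$$ay-by'\le b-1-c+(x-d). \tag{6}$$

We call $x,x'$ *main* variables, $u,v$ *auxiliary* variables, and $d,d',y,y'$ *data* variables. In the actual polyhedra every data coordinate is negated. A system that uses a variable both as data and otherwise is then unsatisfiable by sign. We discard such systems and keep the notation above.

*Property (i).* Let $k=|\varphi|$. A Start and $k$ Ticks produce a variable $x=x_k$. Every positive integer has a binary expansion with digits $1$ and $2$. So a chain of $O(k)$ Doubles forces $d\ge x_k$ and permits equality. If $x_k$ is open, add a loop of Links that spells $F$, all using these variables $x$ and $d$.

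The Links force $d=x_k$, and (6) becomes (5). As the maps are nondecreasing, a solution gives an integer $y$ with $y\ge F(y)$. By Lemma 6, the system is satisfiable exactly when $\varphi$ is.

*Property (ii).* Consider the Start constraints, all the rays $C_r$, and the equations $x'=\rho_rx$. Split them into connected components. Within a component, the equations make every variable an increasing affine function of any other. Their integer solutions therefore form the empty set, one point, or an arithmetic progression whose step is positive in all coordinates. This set can be computed in polynomial time [Sr, Chapter 5].

If some component is unsatisfiable, output a fixed unsatisfiable pair with $B=0$. Otherwise each component is either *rigid*, having one solution, or *loose*, having solutions in which all values are arbitrarily large.

In a satisfiable component no variable is both main and auxiliary. Two rays that share an auxiliary variable have the same $r$ and equal main values. So if the component has no Start, we can multiply all main values by $1+q$ and recompute the auxiliary ones, obtaining a second solution. Hence every rigid component contains a Start.

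Follow a simple path from this Start to any main variable of the component. Each step applies $G$, passes to a preimage under $G$, or keeps the value. By induction, the value $x$ reached satisfies $G^i(x)=x_k$ for some $i\geq 0$ and some $k$ at most the number of Ticks.

A Link whose variable $x$ is loose requires nothing of its data except nonnegativity, because $x$ can be chosen afterwards and as large as needed. Delete these Links, retaining nonnegativity. In every other Link, substitute the value of $x$. It then consists of Horn inequalities. Let $B$ be the largest value substituted, or $0$ if there is none.

Regard the Doubles as arcs $d\to d'$. A directed cycle makes the system unsatisfiable. If there is none, delete every data variable that has no directed path, possibly of length zero, to a variable of a remaining Link. The deleted variables can be assigned afterwards in topological order. All remaining variables lie in $[0,B]$, so we have an instance of $\mathcal H$ as required.

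By Lemma 8, the problem for our list of polyhedra is intermediate. Let $\Pi$ be their Cartesian product. A $\Pi$-constraint is a conjunction of constraints from the list. Conversely, every polyhedron in the list has an integer point, so each constraint from the list can be padded with fresh variables to a $\Pi$-constraint. The two problems are therefore many-one equivalent. □

## 5 CONCLUSIONS

Two-variable constraints over the rationals are easy when they are convex polygons. Once Boolean combinations are admitted, they realize every polynomial time Turing degree in NP. A classification of all finite sets of linear relations would therefore have to settle, for example, the complexity of factoring and of graph isomorphism. Unless P = NP, any dichotomy theorem for linear arithmetic needs a restriction, such as the presence of addition in [JT] and [BMMM] or the absence of scaling and constants in [BMM]. Over the integers, convexity alone is not a sufficient restriction.

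Our relations are built for the purpose, and we do not claim that a small or natural family is intermediate. Theorems 5 and 6 are also weaker than Theorems 3 and 4. We have not shown that two-variable relations over $\mathbb Z$, or convex ones, capture every problem in NP. Finally, all our constructions use multiplication by constants to produce exponentially many values. They leave open whether there is a dichotomy for Boolean combinations of the inequalities $x-y\le c$ and $x\le c$.

## REFERENCES

[AS] Aspvall, B., and Y. Shiloach, "A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality," Report STAN-CS-79-703, Stanford University (1979); *SIAM J. Comput.* **9** (1980), 827–845.

[B] Bodirsky, M., *Complexity of Infinite-Domain Constraint Satisfaction*, Cambridge University Press (2021).

[BG] Bodirsky, M., and M. Grohe, "Non-dichotomies in constraint satisfaction complexity," *Proc. ICALP* (2008).

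[BJO] Bodirsky, M., P. Jonsson, and T. von Oertzen, "Essential convexity and complexity of semi-algebraic constraints," *Log. Methods Comput. Sci.* **8**:4 (2012).

[BM] Bodirsky, M., and M. Mamino, "Constraint satisfaction problems over numeric domains," *Dagstuhl Follow-Ups* **7** (2017), 79–111.

[BMM] Bodirsky, M., B. Martin, and A. Mottet, "Discrete temporal constraint satisfaction problems," *J. ACM* **65**:2 (2018).

[BMMM] Bodirsky, M., B. Martin, M. Mamino, and A. Mottet, "The complexity of disjunctive linear Diophantine constraints," *Proc. MFCS* (2018); arXiv:1807.00985.

[Bu] Bulatov, A. A., "A dichotomy theorem for nonuniform CSPs," *Proc. FOCS* (2017).

[C] Conway, J. H., "Unpredictable iterations," *Proc. Number Theory Conference*, Boulder (1972), 49–52.

[JC] Jeavons, P. G., and M. C. Cooper, "Tractable constraints on ordered domains," *Artificial Intelligence* **79** (1995), 327–339.

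[JLN] Jonsson, P., V. Lagerkvist, and G. Nordh, "Constructing NP-intermediate problems by blowing holes with parameters of various properties," *Theoret. Comput. Sci.* **581** (2015), 67–82.

[JT] Jonsson, P., and J. Thapper, "Constraint satisfaction and semilinear expansions of addition over the rationals and the reals," *J. Comput. System Sci.* **82** (2016), 912–928.

[L] Ladner, R. E., "On the structure of polynomial time reducibility," *J. ACM* **22** (1975), 155–171.

[La] Lagarias, J. C., "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.* **14** (1985), 196–209.

[Mi] Minsky, M., *Computation: Finite and Infinite Machines*, Prentice-Hall (1967).

[Mo] Moore, C., "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.* **64** (1990), 2354–2357.

[S] Shostak, R., "Deciding linear inequalities by computing loop residues," *J. ACM* **28** (1981), 769–779.

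[Sc] Schöning, U., "A uniform approach to obtain diagonal sets in complexity classes," *Theoret. Comput. Sci.* **18** (1982), 95–103.

[Sr] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley (1986).

[T] Terras, R., "A stopping time problem on the positive integers," *Acta Arith.* **30** (1976), 241–252.

[V] de Vlas, J. M., "On the complexity of integer programming with fixed-coefficient scaling," *Proc. CP*, LIPIcs **307** (2024), article 35.

[Z] Zhuk, D., "A proof of the CSP dichotomy conjecture," *J. ACM* **67**:5 (2020).
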